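# Market Segmentation under Differential Privacy: A Two-Thirds Law

Claude

*Autonomous unpublished manuscript*

**Abstract**

The private attribute auction of McSherry and Talwar competes with the best of $N$ permitted market segmentations, and gives up $O(\ln N/\epsilon)$ revenue for making the choice. We determine, up to a factor of $(\ln\ln N)^{1/3}$, how far the structure of the family can reduce this loss.

For *every* family of $N$ two-market segmentations and every $\epsilon\le 1/2$, any $\epsilon$-differentially private auction that prices by attribute loses $\Omega((\ln N)^{2/3}/\epsilon)$ on some bids, provided each attribute is shared by at least a constant times that many bidders. The exponent cannot be raised. We construct families on which, for bids from a fixed finite list, the loss is $O((\ln N)^{2/3}(\ln\ln N)^{1/3}/\epsilon)$ with any number of bidders. This auction may announce a segmentation from outside the family, and we show that it has to. We make no claim about its running time.

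## 1 Introduction

A seller who knows something about each buyer can divide the buyers into markets and post a price in each. In the *digital goods attribute auction*, bidder $i$ has a public attribute $x_i$ in a finite set $X$ and a private bid $b_i\in[0,1]$. A mechanism announces a price $\pi(x)$ for each attribute, and collects $\pi(x_i)$ from every bidder with $b_i\ge\pi(x_i)$.

The benchmark comes from a family of permitted partitions of $X$ into at most $k$ markets. Let $SEG_k$ be their number, and $OPT_k$ the best revenue obtainable with a permitted partition and one price per market. The *regret* of a mechanism is the largest amount, over all bids, by which its expected revenue falls short of $OPT_k$.

McSherry and Talwar [20] proposed limiting the bidders' influence on prices through the following condition of Dwork et al. [9].

**Definition 1 (Differential Privacy)** *A mechanism is $\epsilon$-differentially private if changing one bid multiplies the probability of each set of outputs by at most $\exp(\epsilon)$.*

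Their exponential mechanism has regret at most $3\ln(e+\epsilon^{k+1}OPT_k\,SEG_k\,m^k)/\epsilon$, where $m$ is the number of items sold in the optimum [20, Theorem 10]. For two markets and bids in a finite list $P$, the same method gives
$$O\big((\ln SEG_2+\ln|P|)/\epsilon\big).$$
This bound uses nothing about the family except its size. One might hope that a large but well-structured family would be much cheaper to compete with. We ask how much cheaper it can be.

### 1.1 Statement of Results and Comparison with Related Work

**A Lower Bound for Every Family** Size alone forces a loss.

**Theorem 1** *There are absolute constants $c_0,C>0$ with the following property. Let $0<\epsilon\le1/2$ and $k\ge2$, and take any family with $SEG_k\ge2$. Suppose each attribute is held by at least $C(\ln SEG_k)^{2/3}/\epsilon$ bidders. Then for every $\epsilon$-differentially private mechanism there are bids in $\{0,\frac12,1\}$ on which its expected revenue is at most*
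$$OPT_k-\frac{c_0}{\epsilon}\left(\frac{\ln SEG_k}{\ln k}\right)^{2/3}.$$

The mechanism here may use any prices and any number of markets. The condition on the number of bidders cannot be weakened by more than a constant factor when $k=2$ (Section 5.1).

**A Nearly Matching Mechanism** The exponent $2/3$ is correct.

**Theorem 2** *For infinitely many $N$ there is a family with $SEG_2=N$ and the following property. For every $\epsilon>0$, every finite $P\subset[0,1]$ and every population of bidders, there is an $\epsilon$-differentially private mechanism whose expected revenue on bids in $P$ is at least*
$$OPT_2-O\left(\frac{(\ln N)^{2/3}(\ln\ln N)^{1/3}+\ln|P|}{\epsilon}\right).$$
*The mechanism announces two markets and two prices. Its segmentation need not be a permitted one.*

On these families, with $\epsilon\le 1/2$ and at least $\ln N/\epsilon$ bidders per attribute, every private mechanism confined to permitted segmentations has regret $\Omega(\ln N/\epsilon)$ (Theorem 13). So no choice of base measure on the permitted segmentations lets the auction of [20] match Theorem 2.

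#### 1.1.1 Previous Work in Privacy

Once two prices are fixed, choosing a segmentation is empirical risk minimization with private labels. The counterpart of the $\ln N$ bound in learning is due to Kasiviswanathan et al. [17]. Packing arguments [4, 15] show that such bounds are tight for particular families, and Chaudhuri and Hsu [7] give lower bounds for label privacy in terms of doubling dimension. For graph problems, Hladík and Tětek [16] determine the error of private minimum spanning trees on each fixed graph up to a logarithm, and Fan and Zou [10] show that the exponential mechanism is optimal for correlation clustering. These arguments rely on the geometry of the problem at hand.

The closest general results concern learning to accuracy $\alpha$. Beimel, Nissim and Stemmer [5] characterize the sample complexity by the representation dimension. Feldman and Xiao [11] identify this dimension with one-way communication complexity and bound it below by the Littlestone dimension. Li, Wang and Ye [18] treat the agnostic case.

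These characterizations leave factors polylogarithmic in $1/\alpha$ undetermined. For additive regret, $1/\alpha$ grows with the number of bidders, and those factors can exceed $\ln N$ itself. Indeed the representation dimension need not grow with $N$: it is constant for point functions.

Our mechanism borrows two ideas. Replacing a hypothesis by a hashed version comes from [4, 5, 11]. Scoring an output by the distance to an input that would produce it is the inverse sensitivity method [2].

#### 1.1.2 Previous Work in Auctions and Combinatorics

Attribute auctions were studied by Blum and Hartline [6] and by Balcan et al. [3]. As in those papers, we use the permitted family as a benchmark.

Hanneke [13] relates the size of a class to its Littlestone dimension [19] and star number [14], and shows that no infinite class has both finite. Each of these parameters obstructs privacy. Combining them gives Theorem 1 with exponent $1/2$, and they can give no more (Section 2). We do not know of an earlier statement of even that bound.

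Our example is a lexicographic power, as in Abbott [1], of a Ramsey graph defined by intersection sizes, as in Frankl and Wilson [12]. We thin its vertex set at random to evade subspaces, following Pudlák and Rödl [21].

### 1.2 Paper Outline

Section 2 isolates a selection problem and records two basic obstacles. Section 3 proves the lower bound for that problem, and Section 4 gives the nearly matching mechanism. Section 5 transfers both to auctions.

## 2 Private Selection of Sets

We identify subsets of $X$ with their indicator functions. Fix a nonempty class $H\subseteq\{0,1\}^X$. For $w\in\mathbb R^X$ and a function $f$ on $X$, write
$$w(f)=\sum_x w_xf(x),\qquad OPT(w)=\max_{h\in H}w(h).$$

**Definition 2** *An $(R,W)$-selector for $H$ is a randomized map $M$ from integer vectors $w\in[-W,W]^X$ to arbitrary subsets of $X$ such that, for all $w,w',Z$,*
$$\Pr[M(w)=Z]\le e^{\|w-w'\|_1/2}\,\Pr[M(w')=Z],\qquad E[w(M(w))]\ge OPT(w)-R .$$

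We may *flip* an attribute $x$ by complementing its value in every member of $H$ and in the output, and negating $w_x$. This turns selectors into selectors with the same parameters.

### 2.1 Trees

Consider a complete binary tree whose internal nodes are labeled by attributes, and whose two edges out of each node are labeled $0$ and $1$. It is *shattered* if every root-to-leaf path agrees with some member of $H$. The *Littlestone dimension* $L(H)$ is the largest depth of a shattered tree. The next lemma is a version of the bound in [11].

**Lemma 3 (Trees)** *If $H$ has an $(R,1)$-selector, then $L(H)\le21R$.*

**Proof:** Take a uniformly random path in a shattered tree of depth $L$. Its attributes are distinct. Give them weight $+1$ or $-1$ according as the path labels them $1$ or $0$, and give all others weight $0$. Then $OPT(w)-w(Z)$ is the number $\xi(Z)$ of disagreements between $Z$ and the path. For fixed $Z$ this is binomial with parameters $L$ and $1/2$. By Jensen's inequality and privacy,
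$$e^{-3R}\le E\,e^{-3\xi(M(w))}\le e^{L/2}E\,e^{-3\xi(M(0))}=e^{L/2}\Big(\frac{1+e^{-3}}2\Big)^L\le e^{-L/7}.\qquad\blacksquare$$

### 2.2 Stars

A *star* of size $S$ consists of attributes $x_1,\dots,x_S$, members $h_1,\dots,h_S\in H$, and a center $c\in\{0,1\}^X$, such that $h_i(x_j)\ne c(x_j)$ exactly when $i=j$. The center need not belong to $H$.

**Lemma 4 (Stars)** *If $R\ge3$ is an integer and $H$ has an $(R,2R)$-selector, then every star has size at most $e^{2R}$.*

**Proof:** Flip so that $c=0$. Put weight $-1$ on each $x_j$ and $0$ elsewhere. Since $OPT\ge-1$, the output contains at most $R+1$ of the $x_j$ in expectation. Some $x_i$ therefore appears with probability at most $(R+1)/S$.

Raise the weight of $x_i$ to $2R$. Now $OPT\ge2R$, so $x_i$ must appear with probability at least $1/2$. Privacy gives $S\le2(R+1)e^{R+1/2}\le e^{2R}$. ■

**Remark:** Let $S$ be the largest size of a star. In any subclass with at least two members, some attribute takes each value on at least a $1/(2S+2)$ fraction. Otherwise the minority sets of the attributes, which cover all but at most one member, would have a minimal subcover with more than $S$ sets, and a minimal cover yields a star. Repeatedly passing to the side of lower Littlestone dimension gives $|H|\le(2S+2)^{L(H)}$, and hence $\ln|H|=O(R^2)$.

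These two parameters cannot give more. The sets containing one element from each of $L$ groups of size $2^L$ have Littlestone dimension $L$ and $\ln S=O(L)$, and there are $2^{L^2}$ of them.

## 3 A General Lower Bound

**Theorem 5** *There are absolute constants $R_0,C_0$ such that, if $R\ge R_0$ is an integer and $H$ has an $(R,16R)$-selector, then $\ln|H|\le C_0R^{3/2}$.*

We will try to identify a uniformly random $h\in H$ by asking for its values, in about $\sqrt R$ rounds. Lemma 3 limits the total information in questions whose two answers are both reasonably likely. A direct use of privacy limits the information in the other questions to $O(R)$ per round. If $h$ is often still undetermined at the end, we extract a star too large for Lemma 4.

Until the proof of Theorem 5, assume that $R\ge5$ is an integer, $M$ is an $(R,16R)$-selector, and $\ln|H|\le R^2$. Set
$$\ell=\lceil2\sqrt R\,\rceil,\quad t=4^{\ell+1},\quad K=128\,\ell\, t,\quad m=12KR^2,\quad Q=(16mR^2)^2 .$$
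Note that $\ln Q=O(\sqrt R)$.

### 3.1 Two Kinds of Question

Given the earlier answers, $h$ is uniform on the members consistent with them. A question "what is $h(x)$?" is *balanced* if each answer has conditional probability at least $1/Q$, and *lopsided* otherwise. Its *entropy* is the entropy of this conditional distribution, in nats. If one answer has probability $p$, the entropy is at most $p\ln(e/p)$.

**Lemma 6 (Balanced Questions)** *In any adaptive sequence of questions, the expected total entropy of the balanced ones is at most $21R\ln(eQ)$.*

**Proof:** At a balanced question, at least one answer lowers the Littlestone dimension of the consistent class. Otherwise two shattered trees could be joined into a deeper one. If the less likely answer has probability $p\ge1/Q$, the expected drop in dimension is thus at least $p$, while the entropy is at most $p\ln(eQ)$. The total drop is at most $L(H)\le21R$. ■

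**Lemma 7 (Lopsided Questions)** *Let $h$ be uniform on $B\subseteq H$. Suppose $Y\subseteq X$ and $c\in\{0,1\}^X$ satisfy*
$$E\,|\{y\in Y:h(y)\ne c(y)\}|\le m .$$
*If we ask about all of $Y$ in a fixed order, the expected total entropy of the lopsided questions is at most $257R$.*

**Proof:** Flip so that $c=0$. Let $p_y$ be the probability that $y\in h$ given the earlier answers. Then $E\sum_{y\in Y} p_y\le m$. In expectation there are at most $2m$ questions with $p_y>1-1/Q$, each of entropy at most $\ln(eQ)/Q\le2/\sqrt Q$. Together they contribute at most $1$.

Call $y$ a *surprise* if $y\in h$ and $p_y<1/Q$, and put
$$I(h)=\sum_{y\text{ a surprise}}\ln(1/p_y).$$
A question with $p_y<1/Q$ has entropy at most $2p_y\ln(1/p_y)$, so these questions contribute at most $2E[I]$. The sequence of answers has probability at least $1/|B|$, so $I\le R^2$ always.

Let $A=16R$. Call $h$ *costly* if $I(h)\ge8A$ and $|h\cap Y|\le mR^2$. We show that costly members are rare.

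For a surprise $y$ we have $\lfloor\frac14\ln(1/p_y)\rfloor\ge\frac18\ln(1/p_y)$. So for each costly $h$ we can fix a nonnegative integer vector $a^h$, supported on its surprises, with
$$a^h_y\le\tfrac14\ln(1/p_y),\qquad \|a^h\|_1=A .$$
Define a set of outputs
$$\mathcal F_h=\{Z:\ a^h(Z)\ge A/2\ \text{ and }\ |Z\cap Y|\le\sqrt Q\}.$$
Let $U$ contain each element of $Y$ independently with probability $\theta=1/(mR)$.

*The set $\mathcal F_h$ is likely on input $a^h-1_U$.* Fix a costly $h$ and let $Z=M(a^h-1_U)$. The expected weight of $h$ is $A-\theta|h\cap Y|\ge A-R$. Therefore
$$E[A-a^h(Z)]+E|Z\cap U|\le2R. \tag{1}$$
Both random variables in (1) are nonnegative, so $\Pr[a^h(Z)<A/2]\le1/4$.

Adding $y$ to $U$ changes the input by one unit, so privacy gives $\Pr[y\in Z]\le2\Pr[y\in Z\mid y\in U]$. Summing over $Y$ and using (1),
$$E|Z\cap Y|\le\frac2\theta\,E|Z\cap U|\le4mR^2=\sqrt Q/4 .$$
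By Markov's inequality, $\Pr[Z\in\mathcal F_h]\ge1/2$. Removing $a^h$ from the input, privacy yields
$$\Pr[M(-1_U)\in\mathcal F_h]\ge\tfrac12e^{-A/2}. \tag{2}$$

*A fixed output belongs to few of the $\mathcal F_h$.* Fix $Z$ with $|Z\cap Y|\le\sqrt Q$, and let $h$ be random. For $y\in Z\cap Y$, let $\zeta_y=p_y^{-1/2}$ if $y$ is a surprise and $\zeta_y=1$ otherwise. Given the earlier answers, $\zeta_y$ has expectation at most $1+Q^{-1/2}$. Hence $E\prod_y\zeta_y\le e$. If $h$ is costly and $Z\in\mathcal F_h$, then $\prod_y\zeta_y\ge\exp(2a^h(Z))\ge e^A$. Thus
$$\Pr_h[h\text{ is costly and }Z\in\mathcal F_h]\le e^{1-A}. \tag{3}$$
For all other $Z$ this probability is zero.

The output $M(-1_U)$ is independent of $h$. Combining (2) and (3) gives $\Pr[h\text{ is costly}]\le2e^{1-8R}$. Also $\Pr[|h\cap Y|>mR^2]\le R^{-2}$. Consequently
$$E[I]\le8A+R^2\big(2e^{1-8R}+R^{-2}\big)\le128R+2 .$$
The total entropy is at most $256R+5\le257R$. ■

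### 3.2 Choosing the Questions

We first give each $h\in H$ a *signature* $\tau(h)\subseteq X$, the mistake set of the halving algorithm [19]. Go through $X$ in a fixed order. At each attribute, predict the majority value among the members of $H$ that agree with $h$ so far, breaking ties toward $0$. Let $\tau(h)$ be the set of attributes predicted wrongly.

Each mistake at least halves the consistent class, so $|\tau(h)|\le\log_2|H|\le2R^2$. Two distinct members receive the same prediction at the first attribute where they differ. Therefore
$$h\ne h'\ \Longrightarrow\ h(x)\ne h'(x)\text{ for some }x\in\tau(h)\cup\tau(h'). \tag{4}$$

For nonempty $B\subseteq H$, let $c_B$ be its pointwise majority. With $h$ uniform on $B$, define
$$\delta_B(x)=\Pr[h(x)\ne c_B(x)],\qquad \nu_B(x)=\Pr[x\in\tau(h)].$$

To *settle* is to ask balanced questions, in some fixed manner, until none is available. If $B$ is the consistent class after settling, then $\delta_B<1/Q$ everywhere, and so
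$$K\sum_x\nu_B(x)\delta_B(x)\le2KR^2/Q\le1/2. \tag{5}$$

Our procedure begins by settling, which leaves a class $B_0$. In round $j+1$ it asks about a set $Y_j$ and settles again, which leaves $B_{j+1}$. The sets $Y_j$ are chosen according to the weights
$$\lambda_j=\sum_{i=0}^{j}K^{\,j-i+1}\,\nu_{B_i}.$$

**Lemma 8 (Rounds)** *Each $Y_j$ can be chosen, as a function of the earlier answers, so that for all $j$*
$$\sum_{y\in Y_j}\delta_{B_j}(y)\le m\qquad\text{and}\qquad\sum_x\lambda_j(x)\,\delta_{B_j}(x)\le1. \tag{6}$$

**Proof:** The second inequality holds for $j=0$ by (5). Assume it holds for $j$. Define the distance between two members of $H$ as the $\lambda_j$-weight of the attributes on which they differ.

Include each $x$ in $Y_j$ independently with probability $1-\exp(-6KR^2\lambda_j(x))$. The expectation of $\sum_{y\in Y_j}\delta_{B_j}(y)$ is at most $6KR^2=m/2$, so the first inequality holds with probability at least $1/2$. Two members at distance greater than $1/(2K)$ agree on $Y_j$ with probability at most $e^{-3R^2}$, and there are at most $e^{2R^2}$ pairs. We can therefore fix a $Y_j$ that satisfies the first inequality and separates all such pairs.

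Whatever the answers, $B_{j+1}$ now has diameter at most $1/(2K)$. Two independent uniform members of it differ at $x$ with probability at least $\delta_{B_{j+1}}(x)$. Hence $\sum_x\lambda_j(x)\delta_{B_{j+1}}(x)\le1/(2K)$. Since $\lambda_{j+1}=K\lambda_j+K\nu_{B_{j+1}}$, inequality (5) completes the induction. ■

### 3.3 Extracting a Star

**Lemma 9 (Identification)** *With probability at least $1/2$, the class $B_\ell$ has a single member.*

**Proof:** Suppose not. Build a random $t$-ary tree of depth $\ell$ whose nodes carry histories of the procedure. The root carries a random outcome of the initial settling. For each child of a node $a$, continue the history of $a$ for one round, using a fresh uniform member of its class $B_a$. Write $c_a,\delta_a,\nu_a$ for the functions attached to $B_a$.

At each leaf $u$, draw $h_u,h'_u$ independently and uniformly from $B_u$. They differ with probability at least $1/4$. When they do, choose an attribute $x_u$ that separates them as in (4). Given the history at an ancestor $a$, each of $h_u,h'_u$ is uniform on $B_a$. Thus
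$$\Pr[x_u\text{ is defined and equals }x\mid\text{history at }a]\le2\nu_a(x). \tag{7}$$

Call $u$ *good* if $x_u$ is defined and, for every other leaf $v$,
$$h_v(x_u)=h'_v(x_u)=c_a(x_u),\quad\text{where $a$ is the last common ancestor of $u$ and $v$.}$$

*Each leaf is good with probability at least $1/8$.* Fix a proper ancestor $a$ of $u$ and condition on its history. Let $z$ be a node $r\ge1$ levels below $a$, in a subtree of a child of $a$ that does not contain $u$. Let $z^-$ be its parent. Everything in that subtree is independent of $x_u$.

If $c_z(x)\ne c_{z^-}(x)$, then at least half of $B_z$ disagrees with $c_{z^-}$ at $x$. Given the history at $z^-$, the expected fraction that disagrees is $\delta_{z^-}(x)$, so this event has probability at most $2\delta_{z^-}(x)$. The weight function at $z^-$ is at least $K^r\nu_a$. By (6) and (7),
$$\Pr[x_u\text{ is defined and }c_z(x_u)\ne c_{z^-}(x_u)]\le4\,E\sum_x\nu_a(x)\delta_{z^-}(x)\le4K^{-r}.$$
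If $z$ is a leaf, the probability that $h_z$ or $h'_z$ differs from $c_z$ at $x_u$ is likewise at most $4E\sum_x\nu_a(x)\delta_z(x)\le4K^{-r}$.

If $x_u$ is defined and none of these events occurs, then $u$ is good. There are $\ell$ choices of $a$, and at most $t^r$ choices of $z$ for each $r$. The events therefore have total probability at most
$$\ell\sum_{r\ge1}8(t/K)^r\le16\ell t/K=1/8 .$$

*Good leaves contain a star.* Fix an outcome with at least $t^\ell/8$ good leaves. For each good leaf $u$, record the $\ell$ bits $c_a(x_u)$ as $a$ runs over its proper ancestors. At least $t^\ell2^{-\ell-3}$ good leaves have the same record. Some bit $\beta$ fills at least half of its positions.

Address the leaves by strings in $[t]^\ell$. For each depth at which the record is not $\beta$, keep only the leaves with the most common choice of child at that depth. At least
$$t^{\ell/2}\,2^{-\ell-3}=2^{\ell^2-3}$$
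leaves remain, and any two of them part at a depth where the record is $\beta$.

For each remaining $u$, take whichever of $h_u,h'_u$ differs from $\beta$ at $x_u$. This member equals $\beta$ at $x_v$ for every other remaining leaf $v$, because $v$ is good. We have a star with constant center $\beta$ and size at least $2^{4R-3}>e^{2R}$, contrary to Lemma 4. ■

**Proof of Theorem 5:** First suppose $\ln|H|\le R^2$. The answers given through round $\ell$ have entropy $\ln|H|-E\ln|B_\ell|$, which is at least $\frac12\ln|H|$ by Lemma 9. By the chain rule, this is the expected total entropy of the questions.

Lopsided questions occur only while asking about some $Y_j$. By (6), Lemma 7 applies there with $B=B_j$ and $c=c_{B_j}$. Together with Lemma 6, this gives
$$\tfrac12\ln|H|\le21R\ln(eQ)+257R\,\ell=O(R^{3/2}).$$

If $\ln|H|>R^2$, pass to a subclass with $\lfloor e^{R^2}\rfloor$ members, for which $M$ is still a selector. The last display is then a contradiction once $R$ exceeds an absolute constant. ■

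## 4 A Nearly Matching Mechanism

**Theorem 10** *For every multiple $d\ge12$ of $4$ there is a class $H$ with $\ln|H|=\Theta(d^3\ln d)$, and a randomized map $M$ from $\mathbb R^X$ to subsets of $X$, such that for all $w,w',Z$,*
$$\Pr[M(w)=Z]\le e^{8\|w-w'\|_1}\Pr[M(w')=Z],\qquad E[w(M(w))]\ge OPT(w)-O(d^2\ln d).$$

The members of $H$ correspond to paths in a tree. The mechanism names an initial part of a path exactly and replaces the rest by a short hash. A Ramsey property leaves few candidates for the initial part, except on inputs where some set outside $H$ beats $OPT$ by a wide margin.

### 4.1 The Class

Let $s=d^d$ and $\kappa=(ds)^2$. For two words $p,p'$ of length $d$, let $G(p,p')\in\{0,1\}$ be the parity of the number of positions where they agree. A set of words is *homogeneous* if $G$ is constant on its pairs of distinct elements.

**Lemma 11 (Ramsey Property)** *There is a set $V\subseteq[s]^d$ of size $s^{d/4}$ whose homogeneous subsets all have size at most $\kappa$.*

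**Proof:** Represent a word by the vector in $\mathbb F_2^{ds}$ marking its letter in each position. Then $G$ is the inner product, and each word is orthogonal to itself because $d$ is even.

A homogeneous set with $G=1$ has as Gram matrix the all-ones matrix minus the identity. This matrix has corank at most one, so the set has at most $ds+1$ elements.

A homogeneous set with $G=0$ spans a self-orthogonal subspace. We bound the number of words in such a subspace by the polynomial method, as in Delsarte's bound [8]. To each of its words $p$, associate the real function
$$\phi_p(y)=\prod_{j=0}^{d/2-1}\big(|\{i:y_i=p_i\}|-2j\big).$$
It is nonzero at $p$ and vanishes at the other words of the subspace, so these functions are linearly independent. Each is a linear combination of indicators of assignments to at most $d/2$ positions. The subspace therefore contains at most $2^ds^{d/2}$ words.

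Draw $s^{d/4}$ words independently and uniformly. The probability that at least $\kappa$ draws fall in a given self-orthogonal subspace is at most
$$\big(s^{d/4}\cdot2^ds^{-d/2}\big)^\kappa\le4^{-\kappa}.$$
There are at most $2^\kappa$ subspaces, and the probability of a repeated word is at most $s^{-d/2}$. Some outcome avoids all these events. ■

Let $X=V^d$. For two sequences $z,x$ of $d$ words of length $d$, over any alphabet, define
$$F(z,x)=\begin{cases}1&\text{if }z=x,\\ G(z_i,x_i)&\text{if $i$ is the first index with }z_i\ne x_i.\end{cases}$$
Our class is $H=\{h_z:z\in X\}$, where $h_z(x)=F(z,x)$.

A *node* is a sequence $v\in V^j$ with $0\le j\le d$. Its *block* $X_v$ is the set of attributes that begin with $v$. Two properties follow from the definition:

- All $h_z$ with $z\in X_v$ coincide outside $X_v$.
- Each $h_z$ with $z\notin X_v$ is constant on $X_v$.

Since $|V|>\kappa$, there are distinct $p,p'\in V$ with $G(p,p')=0$. For every node $a$ of depth $d-1$, the member $h_{(a,p)}$ equals $1$ at $(a,p)$ and $0$ at $(a,p')$, and is constant on every other block of that depth. So $|H|$, and also the number $N$ of distinct partitions $\{h,X\setminus h\}$ with $h\in H$, lie between $|V|^{d-1}$ and $|V|^d$. Both have logarithm $\Theta(d^3\ln d)$.

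### 4.2 Sketches and Patches

Set
$$T=3\ln|X|,\qquad\alpha=\frac1{8T},\qquad\sigma=\lceil d^2/\alpha\rceil .$$
Let $\psi:[s]\to[\sigma]$ be a uniformly random function, applied to attributes letter by letter. The value $F(z,x)$ depends only on which of the $d^2$ positions agree. Hence $F(\psi(z),\psi(x))=F(z,x)$ with probability at least $1-\alpha$.

For a node $v$ and $y\in([\sigma]^d)^d$, define the *sketch* $g^\psi_{v,y}$ as follows. On $X_v$ it equals $F(y,\psi(x))$. Outside $X_v$ it equals the common value of the $h_z$ with $z\in X_v$. For $z\in X_v$, put
$$\bar h_{z,v}=E_\psi\big[g^\psi_{v,\psi(z)}\big].$$
Then $h_z-\bar h_{z,v}$ is supported on $X_v$, is at most $\alpha$ in absolute value, and vanishes when $v=z$.

For each $w\in\mathbb R^X$, fix $z(w)$ with $w(h_{z(w)})=OPT(w)$. Let $v(w)$ be the shortest prefix $v$ of $z(w)$ such that
$$w(\bar h_{z(w),v})\ge OPT(w)-1. \tag{8}$$
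For every node $v$ in the range of this map, define
$$D(w,v)=\inf\{\|w-w'\|_1:\ v(w')=v\}.$$

Finally, a *patch* is specified by $z,z'\in X$ and a prefix $u$ of $z$. It is the function equal to
$$\tfrac12+\frac{h_z-\bar h_{z,u}}{2\alpha}\ \text{ on }X_u,\qquad h_{z'}\ \text{ outside }X_u .$$
Patches take values in $[0,1]$, and there are at most $(d+1)|X|^2\le e^T$ of them.

To *select with score $q$* is to apply the exponential mechanism of [20]: choose $r$ from a finite range with probability proportional to $\exp(q(w,r))$.

**Definition 3** *On input $w$, the mechanism $M$ does the following.*

1. *Select a node $v$ with score $-D(w,v)$.*
2. *Draw $\psi$, select $y$ with score $w(g^\psi_{v,y})$, and let $g=g^\psi_{v,y}$.*
3. *Select a patch $f$ with score $w(f)$.*
4. *Select one of $g$ and $f$, with scores $w(g)$ and $w(f)$. Include each $x$ in the output independently, with probability equal to the value of the selected function at $x$.*

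### 4.3 Privacy

Given $\psi$ and the earlier selections, each range is independent of $w$, and each score is $1$-Lipschitz in the $\ell_1$ norm. As in [20, Theorem 6], passing from $w$ to $w'$ changes both the numerator and the normalizer of a selection probability by a factor of at most $\exp(\|w-w'\|_1)$. There are four selections, and the rounding does not look at $w$. This proves the first inequality of Theorem 10.

### 4.4 Accuracy

**Lemma 12 (Few Candidates)** *If every patch $f$ has $w(f)\le OPT(w)+T$, then at most $\Gamma=1+(2\kappa)^d|V|$ nodes $v$ have $D(w,v)<T$.*

**Proof:** Call a node *open* if it is a proper prefix of some $v$ with $D(w,v)<T$. For an open node $u$, choose $w'$ with $\|w-w'\|_1<T$ such that $u$ is a proper prefix of $v(w')$. Put
$$z_u=z(w')\in X_u,\qquad e_u=\frac{h_{z_u}-\bar h_{z_u,u}}{2\alpha}.$$
The prefix $u$ fails (8) for $w'$, so $w'(e_u)>4T$. Since $|e_u|\le1/2$ and $h_{z_u}$ is optimal for $w'$,
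$$w(e_u)>3T,\qquad w(h_{z_u})\ge OPT(w)-2T. \tag{9}$$

Give $u$ the type $\beta_u=0$ if $w(X_u)\ge0$, and $\beta_u=1$ otherwise. Suppose that $u=(a,p)$ and $u'=(a,p')$ are distinct open siblings with $G(p',p)=\beta_u$. Then $h_{z_{u'}}$ equals $\beta_u$ throughout $X_u$. The patch with $z=z_u$, $z'=z_{u'}$ and prefix $u$ has weight
$$w(h_{z_{u'}})+\big(\tfrac12-\beta_u\big)w(X_u)+w(e_u)>OPT(w)+T,$$
by (9) and because the middle term is nonnegative. This contradicts the hypothesis.

So among the open children of a node, those of type $\beta$ have $G=1-\beta$ on every pair of their last words. By Lemma 11, a node has at most $2\kappa$ open children. Open nodes are closed under taking prefixes and have depth less than $d$, so there are at most $(2\kappa)^d$ of them. Every $v$ with $D(w,v)<T$ is the root or a child of an open node. ■

**Proof of Theorem 10:** It remains to bound the expected weight. A selection from a range $\mathcal R$ has expected score at least $\max q-\ln|\mathcal R|$, because the expected score equals the logarithm of the normalizer minus the entropy of the choice. In particular,
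$$E[w(M(w))]\ge\max\{E\,w(g),\,E\,w(f)\}-\ln2 .$$

If some patch has weight above $OPT(w)+T$, then $E\,w(f)\ge OPT(w)$ and we are done.

Otherwise Lemma 12 applies. The normalizer in Step 1 is at least $1$, since $D(w,v(w))=0$. There are at most $2|X|\le e^{T/2}$ nodes. For $r\ge0$ we get
$$\Pr[D(w,v)>r]\le\Gamma e^{-r}+e^{T/2}e^{-\max(r,T)}\le\Gamma e^{-r}+e^{-r/2}.$$
Using the bound $1$ for $r\le\ln\Gamma$ and integrating, $E\,D(w,v)\le\ln\Gamma+3$.

Condition on $v$. Take any $w'$ with $v(w')=v$, and let $z=z(w')$. By (8),
$$E_\psi\max_y w(g^\psi_{v,y})\ \ge\ w(\bar h_{z,v})\ \ge\ OPT(w)-1-2\|w-w'\|_1 .$$
We may replace $\|w-w'\|_1$ by its infimum $D(w,v)$. Step 2 has $\sigma^{d^2}$ choices, so
$$E\,w(g)\ge OPT(w)-7-2\ln\Gamma-d^2\ln\sigma .$$
Finally, $\ln\kappa=O(d\ln d)$, $\ln|V|=\frac14d^2\ln d$, and $\sigma$ is polynomial in $d$. The loss is $O(d^2\ln d)$. ■

## 5 Applications to Attribute Auctions

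### 5.1 Arbitrary Families

**Proof of Theorem 1:** Let $H$ consist of all unions of markets of a single permitted segmentation. Numbering the markets in binary shows that each segmentation is determined by $\lceil\log_2k\rceil$ members of $H$. After discarding members if necessary, we may assume that $2\le|H|\le SEG_k$ and
$$\Lambda:=\ln|H|\ \ge\ \frac{\ln SEG_k}{\lceil\log_2k\rceil}.$$

Suppose an $\epsilon$-differentially private auction has regret $\rho$ on bids in $\{0,\frac12,1\}$. Let $\gamma=\lfloor1/(2\epsilon)\rfloor\ge1/(4\epsilon)$ and $W=\lfloor2C\Lambda^{2/3}\rfloor$. Each attribute has at least $\gamma W$ bidders.

Encode an integer vector $w\in[-W,W]^X$ as follows. The first $\gamma|w_x|$ bidders with attribute $x$ bid $1$ if $w_x>0$, and $\frac12$ if $w_x<0$. Everyone else bids $0$. Run the auction and output $Z=\{x:\pi(x)>\frac12\}$.

A unit change in $w$ changes $\gamma$ bids, so this map satisfies the privacy condition of Definition 2. The revenue is at most
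$$\frac\gamma2\big(\|w\|_1+w(Z)\big),$$
with equality when all prices are $\frac12$ or $1$. It follows that $OPT_k\ge\frac\gamma2(\|w\|_1+OPT(w))$, and that we have an $(R',W)$-selector for $H$ with $R'=8\epsilon\rho$.

If $R'\ge\Lambda^{2/3}$ we are done. Otherwise let $R=\lceil\max(R_0,R')\rceil$. For a large enough constant $C$ we have $16R\le W$, so Theorem 5 gives $\Lambda\le C_0R^{3/2}$. Since $L(H)\ge1$, Lemma 3 gives $R'\ge1/21$, and hence $R=O(R')$. Thus $\rho=\Omega(\Lambda^{2/3}/\epsilon)$. ■

**Remark:** The condition on the population is needed. Suppose the permitted segmentations split one attribute from all the others, and each attribute has $n_0$ bidders. The best single price earns at least $OPT_2-n_0$. On bids in $\{0,\frac12,1\}$, a privately chosen single price then has regret $n_0+O(1/\epsilon)$, however large the family is.

**Remark:** The same proof applies to maximizing $w(h)$ over any family of $N\ge2$ sets, when $w\in\mathbb R^X$ is private under unit changes in $\ell_1$. Feeding $\gamma w$ to such a mechanism gives a selector. So for $\epsilon\le1/2$, every problem of this kind has worst-case expected error $\Omega((\ln N)^{2/3}/\epsilon)$.

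### 5.2 The Improved Auction

**Proof of Theorem 2:** Permit the partitions $\{h,X\setminus h\}$ for $h$ in the class of Section 4. Their number $N$ has $\ln N=\Theta(d^3\ln d)$, so
$$d^2\ln d=\Theta\big((\ln N)^{2/3}(\ln\ln N)^{1/3}\big).$$

For $(p_0,p_1)\in P^2$, let $q(p_0,p_1)$ be the largest revenue obtained by charging $p_1$ on some $h\in H$ and $p_0$ elsewhere. One bid changes $q$ by at most $1$. Since the bids lie in $P$, the maximum of $q$ is $OPT_2$. Choose a pair with probability proportional to $\exp(\epsilon q/4)$. This is $(\epsilon/2)$-differentially private and loses at most $8\ln|P|/\epsilon$ in expectation.

Next put
$$w_x=\sum_{i:\,x_i=x}\big(p_1\mathbf 1[b_i\ge p_1]-p_0\mathbf 1[b_i\ge p_0]\big).$$
Charging $p_1$ on $Z$ and $p_0$ elsewhere earns $w(Z)$ plus a term that does not depend on $Z$. Announce these prices with $Z=M(\epsilon w/32)$, where $M$ is the mechanism of Theorem 10. One bid changes $w$ by at most $2$ in $\ell_1$, so this step is also $(\epsilon/2)$-differentially private. It loses $O(d^2\ln d/\epsilon)$ relative to $q(p_0,p_1)$. ■

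### 5.3 Constrained Outputs

**Theorem 13** *Take a family from the proof of Theorem 2. Let $\epsilon\le1/2$, and suppose each attribute has at least $\ln N/\epsilon$ bidders. Every $\epsilon$-differentially private mechanism that announces a permitted segmentation, with one price per market, has regret $\Omega(\ln N/\epsilon)$ on bids in $\{0,\frac12,1\}$.*

**Proof:** Let $A=\lfloor(d-1)\ln|V|\rfloor-1$, so that $A\le\ln N$ and $A=\Omega(\ln N)$. The encoding of Section 5.1 turns an auction of regret $\rho$ into an $(8\epsilon\rho,A)$-selector $M$ for the class of Section 4. Each output is empty, all of $X$, a member of $H$, or the complement of one. So each output splits at most one block of depth $d-1$.

Some such block $X_a$ is therefore split by $M(0)$ with probability at most $|V|^{1-d}$. With $p,p'$ as in Section 4.1, let $w$ be $A$ at $(a,p)$, $-A$ at $(a,p')$, and $0$ elsewhere. Then $OPT(w)=A$. By privacy, $M(w)$ splits $X_a$ with probability at most $e^A|V|^{1-d}\le1/2$, and an output that does not split it has weight $0$. Hence $8\epsilon\rho\ge A/2$. ■

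## 6 Conclusions and Future Research

Consider two markets, bids in $\{0,\frac12,1\}$, $\epsilon\le1/2$, and enough bidders per attribute. Then the optimal regret of every family lies between constant multiples of $(\ln SEG_2)^{2/3}/\epsilon$ and $\ln SEG_2/\epsilon$. Both exponents occur. The family of all segmentations has exponent $1$, by Lemma 3 and the encoding of Section 5.1, and the families of Section 4 have exponent $2/3$.

**Future Directions** A factor of $(\ln\ln N)^{1/3}$ separates Theorems 1 and 2. It arises because our sketches spend $\Theta(\ln d)$ bits on each letter, and we do not know whether it can be removed.

A larger question concerns mechanisms that must announce a permitted segmentation. Theorem 1 applies to them, but Theorem 13 shows that our example gives them no saving. We do not know whether, under that constraint, the exponential mechanism is optimal up to a constant for every family.
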